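# Off-Policy Evaluation under a Rate Model for the Observation Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation with irregular visits is usually based on the assumption that states and gap times form a time-homogeneous Markov chain. This generally fails when subjects differ in their propensity to visit. We study finite decision processes whose visit intensity is an unknown function of the current state and action, multiplied by an unobserved random process of unknown law. For a state-based target policy, and for both cumulative and integrated rewards, we show that the minimax error from $n$ subjects is $n^{-\alpha/2+o(1)}$. The exponent $\alpha$ is the harmonic measure of an explicit planar set determined by the behavior policy, evaluated at an eigenvalue of the target generator. Root-$n$ inference is available when the nonzero eigenvalues lie in this set. If $\kappa$ is the largest ratio of visit rates, then $\alpha\ge1/\kappa$ whatever the overlap, the number of states and the discount factor, and this bound is sharp. For policies that use gap times, the curse of horizon returns.

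## 1 Introduction

A dynamic policy selects an action at each decision time from the information then available. In health records the decision times are visits, which patients partly choose. An action such as a recall recommendation therefore affects both the next state and the time at which it is seen. Chen, Lu, Yang and Bandyopadhyay (2024) developed off-policy evaluation (OPE) for this setting. They extended the Bellman-equation approach of Shi et al. (2022), assuming that states and gap times are jointly Markov and time-homogeneous. They left two problems open. One is to use a rate model for the visits, which destroys the Markov property. The other is to use a counting process in calendar time, which destroys time homogeneity.

Both matter in practice, since attendance varies between patients and over time for unrecorded reasons. Recurrent event analysis accommodates such variation through rate and frailty models (Lin et al., 2000; Wang, Qin and Chiang, 2001). General OPE theory suggests that doing so here should be costly. Without a Markov assumption, the efficiency bound can be exponential in the horizon (Kallus and Uehara, 2020). With a mixing hidden state, Hu and Wager (2023) found a minimax exponent that tends to zero as mixing or overlap deteriorates, and a persistent frailty does not mix at all. Further exponential lower bounds for hidden states appear in Jajoo (2026) and Luo et al. (2026).

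This paper treats the two problems together, by multiplying the visit intensity by an arbitrary latent process. Our first contribution is the exact minimax exponent for each finite decision process, behavior policy and state-based target policy. One estimator attains it for all target policies, without knowledge of the transition law, the visit rates or the behavior policy. The second is a root-$n$ inference procedure under an explicit spectral condition. The third is a separation between two kinds of policies. State-based policies have an exponent of at least $1/\kappa$ at every horizon. For a policy that uses the last gap time, the exponent can be of order $1-\gamma$ up to logarithms, where $\gamma$ is the discount factor.

The closest mathematical precedent is the prediction of unseen species. Good and Toulmin (1956) extrapolated Poisson mixtures by alternating weights, and Polyanskiy and Wu (2019) found the minimax rate, up to logarithms, by complex analysis. Their exponent corresponds to our formula with the set a disc and the eigenvalue real. We borrow that use of analytic continuation, and the minimum-distance step of Jana, Polyanskiy and Wu (2020). Two new difficulties arise here. The sampling rate is itself a controlled Markov chain, so the correct set has to be found. The visit times are also observed, and the lower bound must show that they do not improve the exponent.

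Section 2 gives the model. Section 3 treats state-based policies, Section 4 treats policies based on gap times, and Section 5 discusses the scope of the results. Proofs are in the Supplementary Material.

## 2 Decision process with a rate model for the observation times

### 2.1 Notation and value functions

Visits occur at $0=T_0<T_1<\cdots$, with gap times $X_k=T_k-T_{k-1}$ and counting process $N(t)=\#\{k\ge1:T_k\le t\}$. At $T_k$ a state $S_k\in\mathbb S$ is recorded and an action $A_k\in\mathbb A$ is taken. Its reward $R(T_{k+1})$ is recorded at the next visit. Both spaces are finite. Put $Z_k=(S_k,A_k)$, $Z(t)=Z_{N(t)}$ and $J=|\mathbb S\times\mathbb A|$, and let $r(z)$ be the mean reward of the pair $z$.

For $0<\gamma<1$, a policy $\pi$ and a reference law $\mathcal G$ of $S_0$, the values based on cumulative and integrated reward are
$$V^\pi=E^\pi\sum_{k\ge1}\gamma^{T_k}R(T_k),\qquad V^\pi_{\mathcal I}=E^\pi\int_0^\infty\gamma^t\,r\{Z(t)\}\,dt .$$
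We write $V$ for either. Until Section 4, the policy is *state-based*: $\pi=\pi(a\mid s)$.

### 2.2 Assumptions

**(A1) Rate model.** Each subject has an unobserved, nonnegative, locally integrable process $\xi$, with law $H$, independent of $Z_0$. Given the whole path of $\xi$ and the observed past, $N$ has intensity
$$\xi(t)\,\lambda\{Z(t-)\}.\tag{1}$$
Here $\lambda>0$ is unknown and equals one at a reference pair. Given $\xi$, the past and $T_{k+1}$, the state $S_{k+1}$ has law $P(\cdot\mid Z_k)$. The reward is then drawn from a law on $[-1,1]$ depending only on $(Z_k,S_{k+1})$. None of these laws depends on the policy.

**(A2) Sampling.** We observe $n$ independent subjects under a behavior policy $b(a\mid s)$. The matrix $B(z,z')=P(s'\mid z)b(a'\mid s')$, where $z'=(s',a')$, is irreducible, and the law of $Z_0$ has full support.

Let $\Xi(t)=\int_0^t\xi$ and $\rho=-\log\gamma$. Let $\tau$ be an independent exponential variable of rate $\rho$, and put $\Theta=\Xi(\tau)$. Fix $K>\max(1,2/\rho^2)$.

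**(A3) Frailty class.** $H$ belongs to the class $\mathcal H_K$ defined by $E\Theta^2\le K$ and $\Pr\{\Xi(1)\ge1/K\}\ge1/K$.

*Remark 1.* A deterministic $\xi$ gives a calendar-time proportional intensity model. A random multiple of a deterministic function gives the usual frailty model. In general, (1) implies the rate identity $E[dN(t)/\lambda\{Z(t-)\}]=E\xi(t)\,dt$ under every policy. No stationarity, mixing or smoothness of $\xi$ is assumed.

Write $\Lambda=\operatorname{diag}(\lambda)$ and $\kappa=\lambda_{\max}/\lambda_{\min}$.

### 2.3 Example scheme

Let $\mathbb S=\{-1,1\}$, $\mathbb A=\{0,1\}$, $r(s,a)=s$ and $\lambda(s,a)=\kappa^a$ with $\kappa>1$. Action 1 recommends an early recall. The state changes sign at each visit with probability $q\in(0,1]$. The behavior policy takes action 1 with probability $p\in(0,1)$. The target policy always takes it, and starts from $s=1$.

## 3 Policy evaluation for state-based policies

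### 3.1 Utilizing a Bellman equation with complex discount factors

Define $B_\pi$ as $B$ with $\pi$ in place of $b$. Let $G=\Lambda(B_\pi-I)$, and let $\nu(s,a)=\mathcal G(s)\pi(a\mid s)$ be a row vector. The function $Q_\zeta=(\zeta+G)^{-1}r$ solves the Bellman equation
$$Q_\zeta=\frac{r}{\zeta-\lambda}+\frac{\lambda}{\lambda-\zeta}\,B_\pi Q_\zeta .$$
The value is a superposition of such solutions. For the integrated reward put
$$v(\theta)=\rho^{-1}\nu e^{\theta G}r,\qquad \psi(\zeta)=\rho^{-1}\nu(\zeta+G)^{-1}r,$$
and for the cumulative reward put
$$v(\theta)=\int_0^\theta\nu e^{uG}\Lambda r\,du,\qquad\psi(\zeta)=-\zeta^{-1}\nu(\zeta+G)^{-1}\Lambda r .$$
Let $\mathcal M$ be the set of nonzero poles of $\psi$. Its elements, the *modes*, are eigenvalues of $-G$.

**Lemma 1.** *Under A1 and A3, $V=Ev(\Theta)$, and*
$$v(\theta)=c_0+c_1\theta+\sum_{\zeta\in\mathcal M}p_\zeta(\theta)e^{-\zeta\theta}.\tag{2}$$
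*Here $c_0+c_1\theta$ and the summands are the residues of $\zeta\mapsto e^{-\zeta\theta}\psi(\zeta)$ at zero and at the modes. Each $p_\zeta$ is a nonzero polynomial of degree less than $J$. Every mode satisfies $|\zeta-\lambda_{\max}|\le\lambda_{\max}$, and hence has positive real part.*

It thus remains to estimate $L(\zeta)=Ee^{-\zeta\Theta}$ near the modes.

### 3.2 Utilizing tilted products of the visit rates

For a complex $J\times J$ matrix $x$, and for $\zeta\in\mathbb C$ and a positive vector $h$, define
$$W(x)=\prod_{0\le k<N(\tau)}x(Z_k,Z_{k+1}),\qquad x_{\zeta,h}(z,z')=\Big\{1-\frac{\zeta}{\lambda(z)}\Big\}\frac{h(z')}{(Bh)(z)} .$$
Let $U$ be the open set of all $\zeta$ for which some positive $h$ satisfies
$$|1-\zeta/\lambda(z)|^2\,h(z)<(Bh)(z)\quad\text{for all }z.\tag{3}$$

**Lemma 2.** *Under A1–A2, if $(\zeta,h)$ satisfies (3), then for every $H$,*
$$EW(x_{\zeta,h})=L(\zeta),\qquad E|W(x_{\zeta,h})|^2\le\max h/\min h .$$

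The first factor of $x_{\zeta,h}$ is a Good–Toulmin weight. The second is a change of measure of the kind used in rare-event simulation (Bucklew, Ney and Sadowsky, 1990). It tilts the behavior chain toward an auxiliary chain suited to $\zeta$, and does not involve the target policy.

Lemma A.1 below shows that $U=\{\Phi>1\}$ and $\overline U=\{\Phi\ge1\}$, where
$$\Phi(\zeta)=\text{spectral radius of }\operatorname{diag}\big(|1-\zeta/\lambda|^{-2}\big)B,$$
with $\Phi=\infty$ at the points $\lambda(z)$. For $\operatorname{Re}\zeta>0$, let $\omega(\zeta)$ be the probability that planar Brownian motion from $\zeta$ enters $U$ before reaching the imaginary axis. Define
$$\alpha=\min_{\zeta\in\mathcal M}\omega(\zeta),\tag{4}$$
with $\alpha=1$ in the degenerate case $\mathcal M=\emptyset$. This number does not depend on $\gamma$.

The estimator has three steps. Put $\ell_n=\log n$. Hats on $x_{\zeta,h},G,v,\psi,c_0,c_1$ denote plug-in versions.

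*Step 1.* Among subjects with $T_1\le1$, estimate $B$, $P$ and $r$ by empirical conditional frequencies and means from the first transition. Let $\widehat B^*$ be the empirical transition matrix from $Z_0$ to $Z(1)$ among all subjects. Let $\widehat\lambda$ be the stationary law of $\widehat B$ divided coordinatewise by that of $\widehat B^*$, normalized at the reference pair.

*Step 2.* Draw independent copies $\tau_i$ of $\tau$, and put
$$\widehat g(x)=\frac1n\sum_iW_i(x),\qquad\widehat\mu=\frac1n\sum_i\sum_{0\le k<N_i(\tau_i)}\frac1{\widehat\lambda(Z_{i,k})}.$$

*Step 3.* Let $\mathcal X_n$ consist of the pairs $(\zeta,h)$ with $h\in[1,\ell_n]^J$ and $|1-\zeta/\widehat\lambda|^2h\le(1-1/\ell_n)\widehat Bh$. Among distributions $F$ on $[0,\infty)$ with second moment at most $\ell_n$, let $\widehat F$ minimize, to within $1/n$, the convex criterion
$$D(F)=\Big|\int\theta\,dF-\widehat\mu\Big|+\sup_{(\zeta,h)\in\mathcal X_n}\Big|\int e^{-\zeta\theta}dF-\widehat g(\widehat x_{\zeta,h})\Big| .$$
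Set $\widehat V=\int\widehat v\,d\widehat F$, truncated to $[-n,n]$. Set $\widehat V=0$ if a step is undefined.

Subject $i$ need only be followed until $\max(1,\tau_i)$. The same $\widehat F$ serves every target policy.

### 3.3 Asymptotic properties

Constants below may depend on the decision process, $b$, $\pi$, $\gamma$, $K$ and $\varepsilon$, but not on $H$ or $n$.

**Theorem 1.** *Under A1–A3, for every $\varepsilon>0$ there is $C$ such that*
$$\sup_{H\in\mathcal H_K}E|\widehat V-V|\le Cn^{-\alpha/2+\varepsilon}.$$

**Theorem 2.** *Assume A1–A2 and $\mathcal M\ne\emptyset$. For every $\varepsilon>0$ there are $c,C_*>0$ such that, for all large $n$,*
$$\inf_T\ \sup_{H\in\mathcal H_K:\ 1/C_*\le\xi\le C_*}E|T-V|\ge cn^{-\alpha/2-\varepsilon}.$$
*The estimator $T$ may use the complete records on $[0,\infty)$ and may know everything except $H$.*

**Corollary 1.** *If $\mathcal M\neq\emptyset$, the minimax risk over $\mathcal H_K$ is $n^{-\alpha/2+o(1)}$. Moreover:*

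*(i) $\alpha=1$ if and only if $\Phi(\zeta)\ge1$ at every mode.*

*(ii) $\alpha\ge1/\kappa$. For each $\kappa>1$, the infimum of $\alpha$ over models with two states and two actions is $1/\kappa$.*

*Remark 2.* In Section 2.3 the only mode is $2q\kappa$, and $\Phi(\zeta)=(1-p)|1-\zeta|^{-2}+p|1-\zeta/\kappa|^{-2}$. Hence $\alpha=1$ exactly when
$$\frac{1-p}{(2q\kappa-1)^2}+\frac p{(2q-1)^2}\ge1 .$$
For $\kappa=2$ and $p=1/2$, this holds at $q=0.8$ and fails at $q=0.9$. Root-$n$ estimation can therefore be impossible with balanced randomization and bounded frailties.

For inference, call a *configuration* a finite family of disjoint closed discs $D_j$ and positive vectors $h_j$, all with rational data. Fix an enumeration of the configurations, and select the first with two properties:

- Every nonzero eigenvalue of $-\widehat G$ lies in some $D_j$, at distance at least $1/\ell_n$ from its boundary.
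- On each $D_j$, we have $|1-\zeta/\widehat\lambda|^2h_j\le\widehat Bh_j-1/\ell_n$.

Define
$$\widetilde V=\widehat c_0+\widehat c_1\widehat\mu+\operatorname{Re}\sum_j\frac1{2\pi i}\oint_{\partial D_j}\widehat g(\widehat x_{\zeta,h_j})\,\widehat\psi(\zeta)\,d\zeta,$$
with $\widetilde V=0$ if no configuration qualifies.

**Theorem 3.** *Assume A1–A3 with $H$ fixed. Suppose that zero is a simple eigenvalue of $-G$ and that its other eigenvalues lie in $U$. Then $n^{1/2}(\widetilde V-V)\to_d N(0,\sigma^2)$. The variance $\sigma^2$ and a consistent estimator of it are given in Section A.2.*

## 4 Policy evaluation for policies based on gap times

Chen et al. (2024) also allow the last gap time as an input to the policy. Under their Markov assumption, it is simply one more argument of the value function. Under (1), it changes the difficulty of the problem. Let $\mathcal H^\theta$ be the class of laws with $0\le\xi\le\theta$ and $\Xi(1)\ge1$.

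**Theorem 4.** *For every $\kappa>1$ there exist a model satisfying A1–A2 with rate ratio $\kappa$ and uniform behavior policy, a deterministic policy depending only on the last gap time, and constants $\theta,c,C>0$ with the following property. For every sufficiently small $\rho=-\log\gamma$ and all large $n$,*
$$n^{-C\rho\log^3(1/\rho)}\le\inf_T\sup_{H\in\mathcal H^\theta}E|T-V_{\mathcal I}^\pi|\le n^{-c\rho}.$$

The upper bound is attained by trajectory-wise importance sampling, whose exponent is thus optimal up to logarithms. For each $\gamma$, the class $\mathcal H^\theta$ lies in some $\mathcal H_K$. The same data therefore evaluate every state-based policy with error at most $n^{-1/(2\kappa)+o(1)}$.

## 5 Discussion

For state-based policies, an arbitrary multiplicative frailty has a cost that is given by (4) and controlled by the ratio of visit rates alone. Since $\widehat F$ is common to all policies, maximizing $\widehat V$ over the deterministic state-based policies has expected regret at most $n^{-1/(2\kappa)+o(1)}$ within that class.

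The results have several limits. The spaces are finite and the state transitions do not depend on gap times, so the model does not contain that of Chen et al. (2024). The rate assumption is imposed through a frailty unaffected by treatment. The factor $n^{o(1)}$ is not determined. Finally, the bound $C_*$ in Theorem 2 can be very large, and the exact exponent under a prescribed small bound on $\xi$ remains open.

# Supplementary Material

## A Proofs for lemmas and theorems

Let $Y$ be a process independent of $\xi$ that waits at $z$ for an exponential time of rate $\lambda(z)$ and then moves according to $B$, or $B_\pi$ under $\pi$. Moves from $z$ to itself count as jumps. By (1), we may take $Z(t)=Y\{\Xi(t)\}$, with visits corresponding to jumps. We call the argument of $Y$ *operational time*. The entrywise product of matrices is denoted by $\circ$.

### A.1 Proof of Lemmas 1–2

**Proof of Lemma 1.** Under $\pi$, the generator of $Y$ is $G$. Hence $V^\pi_{\mathcal I}=\rho^{-1}Er\{Y(\Theta)\}=Ev(\Theta)$. Since $\gamma^{t}=\Pr(\tau\ge t)$, the cumulative value is the expected reward collected by operational time $\Theta$. That reward has compensator $\int_0^\Theta(\lambda r)\{Y(u)\}\,du$, which gives $V^\pi=Ev(\Theta)$.

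Laplace inversion expresses $v$ as the stated sum of residues. The matrices $e^{\theta G}$ are stochastic, so the eigenvalue zero is semisimple and contributes a polynomial of degree at most one. The last claim holds because $I+G/\lambda_{\max}$ is stochastic. ∎

**Proof of Lemma 2.** Let $W^u(x)$ be the product of $x$ over the jumps up to operational time $u$. Conditioning on the first jump gives
$$E_z[W^u(x)f\{Y(u)\}]=\big[e^{u\Lambda(B\circ x-I)}f\big](z).\tag{5}$$
For $x=x_{\zeta,h}$ we have $\Lambda(B\circ x-I)\mathbf 1=-\zeta\mathbf 1$, so $E_zW^u(x)=e^{-\zeta u}$. By (3),
$$(B\circ|x|^2)(1/h)=|1-\zeta/\lambda|^2/(Bh)\le1/h .$$
Applying (5) to $|x|^2$ gives $E_z[|W^u(x)|^2/h\{Y(u)\}]\le1/h(z)$. Both claims follow on taking $u=\Theta$. ∎

### A.2 Proofs of Theorems 1–4 and Corollary 1

**Lemma A.1.**

*(i) $U=\{\Phi>1\}$ and $\overline U=\{\Phi\ge1\}$. Also,*
$$\{|\zeta-\lambda_{\min}|<\lambda_{\min}\}\subset U\subset\{|\zeta-\lambda_{\max}|<\lambda_{\max}\}.$$

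*(ii) For $\operatorname{Re}\zeta>0$, $\omega(\zeta)=1$ if and only if $\zeta\in\overline U$.*

*(iii) Let $\operatorname{Re}\zeta_0>0$. Suppose that compact sets $F_\eta$ decrease, as $\eta\downarrow0$, to the union of $\overline U$ and a finite set not containing $\zeta_0$. Then the probability that Brownian motion from $\zeta_0$ meets $F_\eta$ before the line $\operatorname{Re}\zeta=-2\eta$ tends to $\omega(\zeta_0)$.*

**Proof of Theorem 1.** All bounds are uniform over $\mathcal H_K$, and $n$ is large.

*Step 1. Finite-dimensional parameters.* The matrix $\widehat B^*$ estimates $B^*=Ee^{\Xi(1)\Lambda(B-I)}$. For $u\ge1/K$, every entry of $e^{u\Lambda(B-I)}$ is at least the smallest entry of $e^{\Lambda(B-I)/K}$, which is positive. By A3, the entries of $B^*$ are therefore bounded below, and so are the probabilities $\Pr(Z_0=z,T_1\le1)$.

If $\varpi B=\varpi$, then $\varpi\Lambda^{-1}B^*=\varpi\Lambda^{-1}$. The population version of $\widehat\lambda$ is thus $\lambda$. Stationary laws are smooth functions of irreducible stochastic matrices. Let $\delta_n=n^{-1/2}\ell_n$, and let $\mathcal E$ be the event that $\widehat B,\widehat P,\widehat r,\widehat\lambda$ all have error at most $\delta_n$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le Ce^{-c\ell_n^2}$. By truncation, $\mathcal E^c$ contributes negligibly to the risk.

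Given $\Theta$, the count $N(\tau)$ is dominated by a Poisson variable of mean $\lambda_{\max}\Theta$. Compensation gives $E\sum_{k<N(\tau)}1/\lambda(Z_k)=E\Theta$. Hence $E[|\widehat\mu-E\Theta|;\mathcal E]\le C\delta_n$.

*Step 2. Uniform estimation of $L$.* Let $\mathcal K_n$ be the nonrandom set of matrices $x$ such that
$$(B\circ|x|^2)(1/h)\le\{1-1/(2\ell_n)\}/h\quad\text{for some }h\in[1,\ell_n]^J .$$
On $\mathcal E$, every $(\zeta,h)\in\mathcal X_n$ satisfies $Bh/\widehat Bh=1+O(\ell_n\delta_n)$. Evaluating the constraint at a maximizer of $h$ shows that $\operatorname{Re}\zeta\ge0$ and $|\zeta|\le C$. The computations in Lemma 2 now give
$$\widehat x_{\zeta,h}\in\mathcal K_n,\qquad (M+\zeta)\mathbf 1=O(\ell_n\delta_n),\quad\text{where }M=\Lambda(B\circ\widehat x_{\zeta,h}-I).$$
By (5) and the Cauchy–Schwarz inequality, $\|e^{uM}\|_\infty\le\ell_n^{1/2}$ for all $u\ge0$. Put $g(x)=EW(x)$. The identity
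$$e^{uM}\mathbf 1-e^{-\zeta u}\mathbf 1=\int_0^ue^{-\zeta(u-t)}e^{tM}(M+\zeta)\mathbf 1\,dt$$
yields $|g(\widehat x_{\zeta,h})-L(\zeta)|\le C\ell_n^{3/2}\delta_nE\Theta$.

Next write $g(x)=\sum_mp_mx^m$, where $p_m$ is the probability that the matrix of transition counts up to $\tau$ equals $m$. Write $\widehat g(x)=\sum_m\widehat p_mx^m$ likewise, and let $|m|$ be the total count. For $x\in\mathcal K_n$, iterating the defining inequality along the jump chain of $Y$ gives
$$p_m|x^m|^2\le E\prod_{k<|m|}|x(Z_k,Z_{k+1})|^2\le\ell_n\{1-1/(2\ell_n)\}^{|m|}.\tag{6}$$
Since $E|\widehat p_m-p_m|\le(p_m/n)^{1/2}$, summing over $m$ gives
$$E\sup_{\mathcal K_n}|\widehat g-g|\le n^{-1/2}\ell_n^{1/2}(4\ell_n)^{J^2}.$$
The law $F_0$ of $\Theta$ is feasible in the minimization. Thus $e_n=2D(F_0)+1/n$ satisfies $E[e_n;\mathcal E]\le n^{-1/2}\ell_n^{C}$.

*Step 3. Analytic continuation.* Put $f(\zeta)=\frac12\int e^{-\zeta\theta}d(\widehat F-F_0)$, so that $|f|\le1$ on the right half-plane. Let $U_j$ be the set of $\zeta$ such that $|1-\zeta/\lambda|^2h<(1-1/j)Bh$ for some $h\in[1,j]^J$. These open sets increase to $U$. Their harmonic measures $\omega_j$ are lower semicontinuous and increase to $\omega$.

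Given $0<\alpha'<\alpha$, fix $j$ such that $\omega_j>\alpha'$ on a neighborhood of $\mathcal M$. On $\mathcal E$, every point of $U_j$ occurs in a pair of $\mathcal X_n$, so $|f|\le e_n$ on $U_j$. The two-constants theorem, which is optional stopping for the subharmonic function $\log|f|$, gives
$$|f(\zeta)|\le(e_n\wedge1)^{\omega_j(\zeta)}.$$
By Cauchy's estimates, $f$ and its first $J$ derivatives are $O(e_n^{\alpha'})$ at the modes. Then (2) gives
$$\Big|\int v\,d(\widehat F-F_0)\Big|\le C(e_n+e_n^{\alpha'}).$$

Both $G$ and $\widehat G$ are generators, so $\|e^{\theta\widehat G}-e^{\theta G}\|_\infty\le\theta\|\widehat G-G\|_\infty$. Hence $|\widehat v-v|\le C\delta_n(1+\theta^2)$ and $\int|\widehat v-v|\,d\widehat F\le C\delta_n\ell_n$. Jensen's inequality bounds the risk by $n^{-\alpha'/2}\ell_n^C$. Take $\alpha'$ close to $\alpha$. ∎

**Proof of Theorem 2.** A *block* is a random pair $(\varphi,w)$. The profile $\varphi$ is a function on a fixed interval, bounded above and below by positive constants. The weight $w$ is complex, with $|w|\le1$. Define
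$$f(\zeta)=E\big[we^{-\zeta\int\varphi}\big],\qquad\chi^2=\max_zE_z|E_z(w\mid O)|^2,$$
where $O$ is the record on the interval under $b$, started at $z$, when $\xi=\varphi$. Compressing the interval while preserving $\int\varphi$ changes neither $f$ nor $\chi$.

**Lemma A.2.** *If $\operatorname{Re}\zeta_0>0$ and $\alpha'>\omega(\zeta_0)$, there exist $\vartheta\in(0,1)$ and a block with $\chi\le\vartheta$ and $|f(\zeta_0)|\ge\vartheta^{\alpha'}$.*

*Step 1. Two frailty laws.* Choose a mode $\zeta_0$ with $\omega(\zeta_0)=\alpha$. Take the block of Lemma A.2 with $\alpha'=\alpha+\varepsilon$, and call it the main block. Define
$$q(\zeta)=c\,e^{-\zeta}\prod_{\zeta'\in(\mathcal M\cup\{0\})\setminus\{\zeta_0\}}(e^{-\beta\zeta}-e^{-\beta\zeta'})^{J+1},$$
with $\beta>0$ small enough that $q(\zeta_0)\ne0$. For suitable $c>0$, this is the Laplace transform of a complex measure of total variation one on finitely many positive points. It is therefore the transform of a block with constant profiles, which we call the filter. Its weight has mean $q(0)=0$.

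Give every block a length $\delta$, to be chosen below. Build $\xi$ by concatenating these independent pieces:

1. the constant 1 on $[0,1]$;
2. a filter;
3. $M$ main blocks, each followed by the constant 1 for time $\delta$;
4. another filter;
5. the constant 1 thereafter.

Let $w_*$ be the product of all the weights. For a complex number $u$ with $|u|=1$, tilt this law by the densities $1\pm\operatorname{Re}(uw_*)$. Let $H_\pm$ use the tilted law with probability $p$, and $\xi\equiv1$ otherwise. Then $1/C_*\le\xi\le C_*$, with $C_*$ independent of $M$. Also $\Xi(1)=1$ and $E\Theta^2\le2(1+pC_*^2)/\rho^2$. Hence $H_\pm\in\mathcal H_K$ for a small $p$ independent of $M$. Expectations below refer to the untilted construction.

*Step 2. Indistinguishability.* The likelihood given $\xi$ factorizes over the blocks. So $E(w_*\mid O)$, for the full record $O$, is the product of the blockwise conditional means. The law of the record on a block, given the past, depends only on its initial pair. Successive conditioning gives $E|E(w_*\mid O)|^2\le\vartheta^{2M}$.

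Since $(\sqrt{1+y}-\sqrt{1-y})^2\le2y^2$, the squared Hellinger distance between the two laws of one record is at most $2\vartheta^{2M}$. Adding the common mixture component does not increase it. Take
$$M=\big\lceil\log(8n)/\{2\log(1/\vartheta)\}\big\rceil .$$
The two sample laws are then within total variation $1/2$. By Le Cam's two-point inequality, the minimax risk is at least $|V(H_+)-V(H_-)|/4$.

*Step 3. Separation.* For a suitable $u$, we have $V(H_+)-V(H_-)=2p|E\{w_*v(\Theta)\}|$. Put $F_M(\zeta)=E(w_*e^{-\zeta\Theta})$, which is analytic for $\operatorname{Re}\zeta>-\rho$.

The last filter starts at $t_M=1+(2M+1)\delta$. Its weight has mean zero, so the event $\{\tau\le t_M\}$ contributes nothing. As $\tau$ is memoryless,
$$F_M(\zeta)=e^{-\rho t_M}e^{-\zeta}q(\zeta)\,f_\delta(\zeta)^M\,q_\delta(\zeta),\qquad f_\delta(\zeta)=f(\zeta)e^{-\delta\zeta}.$$
Here $q_\delta(\zeta)=E\{we^{-\zeta\Xi'(\tau)}\}$, where $\Xi'$ integrates one filter followed by the constant 1. As $\delta\to0$, we have $q_\delta(\zeta_0)\to q(\zeta_0)\rho/(\rho+\zeta_0)\ne0$. Fix a small $\delta$ such that
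$$q_\delta(\zeta_0)\ne0,\qquad|f_\delta(\zeta_0)|\ge\vartheta^{\alpha+2\varepsilon},\qquad f_\delta'(\zeta_0)\ne0 .$$
The last condition excludes at most one value of $\delta$.

The zeros of $q$ remove every term of (2) except the one at $\zeta_0$. If $p_{\zeta_0}$ has degree $d$ and leading coefficient $a_d$, Leibniz's rule gives
$$E\{w_*v(\Theta)\}=p_{\zeta_0}(-\partial_\zeta)F_M(\zeta_0)=a_d\Big\{-M\frac{f_\delta'(\zeta_0)}{f_\delta(\zeta_0)}\Big\}^dF_M(\zeta_0)\{1+O(1/M)\}.$$
Its modulus is at least $c\vartheta^{(\alpha+2\varepsilon)M}\ge c'n^{-\alpha/2-\varepsilon}$. ∎

**Proof of Corollary 1.** The rate follows from Theorems 1–2, and (i) follows from Lemma A.1.

The disc $\{|\zeta-a|<a\}$ equals $\{\operatorname{Re}(1/\zeta)>1/(2a)\}$. Its harmonic measure is therefore $\min\{1,2a\operatorname{Re}(1/\zeta)\}$. The set $U$ contains this disc for $a=\lambda_{\min}$, and every mode has $\operatorname{Re}(1/\zeta)\ge1/(2\lambda_{\max})$. Thus $\alpha\ge1/\kappa$.

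For sharpness, take $q=1$ in Section 2.3. The formula for $\Phi$ in Remark 2 holds because $|1-\zeta/\lambda|^{-2}$ is a positive eigenvector. It shows that, as $p\to0$, $U$ eventually lies in any given neighborhood of $\{|\zeta-1|\le1\}\cup\{\kappa\}$. Lemma A.1(iii), applied with $\lambda\equiv1$, gives $\limsup_{p\to0}\omega(2\kappa)\le1/\kappa$. ∎

**Proof of Theorem 3.** Call a configuration valid if the open discs cover the nonzero eigenvalues of $-G$ and $(\zeta,h_j)$ satisfies (3) throughout $D_j$. One exists by hypothesis. Parameter errors are $O_p(n^{-1/2})$ and eigenvalue errors are $O_p(n^{-1/(2J)})$. Both are $o_p(1/\ell_n)$. With probability tending to one, the first valid configuration therefore qualifies and its finitely many predecessors do not. We may treat it as fixed.

The preliminary estimates are smooth functions of the sample mean $\bar u$ of a bounded vector $u(O_i)$, where $O_i$ now includes $\tau_i$. Since zero is a simple eigenvalue, $\widehat c_0$ and $\widehat c_1$ are smooth in $\bar u$ too. Thus $\widetilde V=n^{-1}\sum_i\phi(O_i;\bar u)$, with $\phi$ smooth near $u_0=Eu(O)$. Lemmas 1–2 give $E\phi(O;u_0)=V$.

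On a complex neighborhood of the compact set $\{x_{\zeta,h_j}:\zeta\in\partial D_j\}$, we have $(B\circ|x|^2)(1/h_j)\le(1-c)/h_j$ for some $c>0$. As in (6), the supremum over this neighborhood satisfies
$$E\sup_x|W(x)|^2\le C\sum_m(1-c)^{|m|}<\infty .$$
Cauchy's estimates and $EN(\tau)^2<\infty$ now give square-integrable envelopes for $\phi$ and its first two derivatives near $u_0$. A Taylor expansion yields
$$\widetilde V-V=\frac1n\sum_i\Big[\phi(O_i;u_0)-V+\{E\nabla\phi(O;u_0)\}^\top\{u(O_i)-u_0\}\Big]+o_p(n^{-1/2}).$$
The central limit theorem applies, with $\sigma^2$ the variance of the bracket. By the same envelopes, its sample variance remains consistent when $u_0$ and $E\nabla\phi$ are replaced by their empirical versions. ∎

**Proof of Theorem 4.** We encode signs in the frailty so that the target policy can read them but the behavior records cannot. The idea is that of secret sharing over a wiretap channel (Wyner, 1975).

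*Step 1. The model.* A finite automaton reads the letters $\mathsf a,\mathsf b,\mathsf c,\mathsf d,\mathsf e$ and keeps two signs $y$ and $\sigma$, initially $+1$. A *word* is a string $\mathsf c\,w_1\cdots w_l\,\mathsf c$ with $l\ge1$ and *shares* $w_i\in\{\mathsf{ab},\mathsf{ba}\}$. Its value is $(-1)^{\#\{i:w_i=\mathsf{ba}\}}$. Whenever the input ends with a word, the automaton sets $y$ to that value. On reading $\mathsf d$, it replaces $(\sigma,y)$ by $(\sigma y,1)$. These rules need only finite memory.

Let $\mathbb S$ be the state set of the automaton. There are seven actions: the five letters, *idle* and *wait*. A letter updates the automaton, *idle* leaves it unchanged, and *wait* redraws its state uniformly. Put $\lambda=1$ for *wait* and $\lambda=\kappa$ otherwise. The reward is the value of $\sigma$ after the action is processed, and is zero for *wait*. Take $b$ and $Z_0$ uniform, so that A2 holds.

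Give the letters the lengths $20,23,26,29,40$, respectively. The target policy plays one of $\mathsf a,\dots,\mathsf d$ if the last gap is within 1 of that letter's length. It plays $\mathsf e$ if the gap exceeds 30, and *idle* otherwise. It starts in the automaton's initial state, with $X_0=0$.

*Step 2. The frailties.* To encode a string, lay its letters end to end in time. Let $\xi=\theta$ on the first unit of each letter, called a *pulse*, and let $\xi=0$ elsewhere. A pulse is *seen* if it contains a visit. Under $\pi$, pulses are missed independently with probability $u_1=e^{-\kappa\theta}$. Two consecutive seen pulses deliver the letter between them, and a gap spanning a missed pulse after the first delivers $\mathsf e$.

Put $u_0=e^{-\theta}/14$, and fix $\theta\ge1$ such that $(1-u_1)^4\ge1-u_0$. Given $k$, let $l$ be the least integer with $(1-u_0)^l\le1/(2k)$.

A *message* with sign $y_j$ consists of $k$ words, each followed by $\mathsf e$, and then $k$ copies of $\mathsf{de}$. The words are independent and uniform among those with $l$ shares and value $y_j$. Encode $M$ consecutive messages. Under $H_\pm$, their signs are uniform subject to $\prod_jy_j=\pm1$. Only the position of the second pulse of each share is random.

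*Step 3. Indistinguishability.* In operational time under $b$, the action *wait* is entered at rate $\kappa/7$ and left at rate $6/7$. At the end of any pulse it is therefore in force with probability at least $1/14$, given the past before that pulse. The second pulse of a share is thus missed with conditional probability at least $u_0$.

Call a message exposed if, in one of its words, the second pulses of all shares are seen. This has conditional probability at most $k(1-u_0)^l\le1/2$. All messages are exposed with probability at most $2^{-M}$.

Exposure is determined by $Y$, which is independent of the shares. Given $Y$, the record depends only on the shares whose second pulses are seen. In an unexposed message those shares are independent and uniform, whatever its sign. The signs of the other messages are independent and uniform under both $H_+$ and $H_-$. The two laws of one record are therefore within total variation $2^{-M}$. Take $M=\lceil\log_2(2n)\rceil$.

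*Step 4. Separation.* Under $\pi$, all pulses needed to deliver a given word are seen with probability $(1-u_1)^{2l+3}\ge ck^{-1/2}$. For a given $\mathsf d$ the probability is $(1-u_1)^2\ge1/2$. These events use disjoint sets of pulses. Call a message good if they occur for at least one word and one $\mathsf d$. With $k=\lceil C\log^2(1/\rho)\rceil$, messages are independently good with probability at least
$$1-e^{-c\sqrt k}-2^{-k}\ge1-\rho .$$
Each has duration $\Delta\le Ckl\le C'\log^3(1/\rho)$.

Given the operational jump times under $\pi$, the reward $r\{Z(t)\}$ is the product of a subset of the signs, and this subset does not depend on the shares. With independent uniform signs, $E^\pi[r\{Z(t)\}\prod_jy_j]$ is the probability that the subset contains every sign. This is nonnegative for all $t$, and is at least $(1-\rho)^M$ for $t\ge M\Delta$. Hence
$$V^\pi_{\mathcal I}(H_+)-V^\pi_{\mathcal I}(H_-)\ge2\rho^{-1}e^{-\rho M\Delta}(1-\rho)^M .$$
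Le Cam's inequality gives the lower bound.

*Step 5. The upper bound.* Let $I(t)$ be the likelihood ratio of $\pi$ to $b$ up to time $t$, including the initial law. Then $EI(t)^2=E^\pi I(t)\le JE^\pi7^{N(t)}\le Je^{6\kappa\theta t}$. Average $\int_0^{t_n}\gamma^tI(t)r\{Z(t)\}\,dt$ over subjects, with $t_n=\log n/(12\kappa\theta)$. The risk is at most
$$\rho^{-1}\{J^{1/2}n^{-1/4}+n^{-\rho/(12\kappa\theta)}\}.\qquad∎$$

### A.3 Proof of Lemmas A.1–A.2

**Proof of Lemma A.1.** (i) Away from the points $\lambda(z)$, the identity $U=\{\Phi>1\}$ is the Collatz–Wielandt formula. Every $z$ lies on a cycle of $B$, so $\Phi\to\infty$ at $\lambda(z)$. At such a point, replace the vanishing factors $|1-\zeta/\lambda|^2$ by a small positive number. The resulting Perron vector satisfies (3). The two inclusions follow by taking $h=\mathbf 1$ and by evaluating (3) at a maximizer of $h$.

Now suppose that $\Phi(\zeta_1)=1$. The log spectral radius of $\operatorname{diag}(e^y)B$ is convex in $y$ (Kingman, 1961). It is monotone, and it increases by $t$ when $t\mathbf 1$ is added to $y$. Its subgradients are therefore probability vectors. For one such vector $q$,
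$$\log\Phi(\zeta)\ge-2\sum_zq(z)\log\frac{|\lambda(z)-\zeta|}{|\lambda(z)-\zeta_1|}.$$
The right side is harmonic and nonconstant near $\zeta_1$, and vanishes there. It is thus positive on a small open sector with vertex $\zeta_1$. That sector lies in $U$, which proves $\overline U=\{\Phi\ge1\}$.

(ii) By the cone condition, Brownian motion from any point of $\overline U$ enters $U$ immediately. If $\zeta\notin\overline U$, the vertical ray from $\zeta$ away from the real axis avoids $\overline U$, because $\Phi$ decreases along it. Since $\overline U$ is compact, a polygonal path outside it joins $\zeta$ to the left half-plane. Brownian motion stays close to this path with positive probability, so $\omega(\zeta)<1$.

(iii) The hitting events decrease with $\eta$, and each contains the event defining $\omega(\zeta_0)$. The hitting times of the lines decrease almost surely to that of the imaginary axis. By compactness, on the intersection of the events the path meets $\bigcap_\eta F_\eta$ no later than the axis. Points are polar, and $\overline U$ touches the axis only at zero. So the path almost surely meets $\overline U$, and hence $U$, strictly before the axis. ∎

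**Proof of Lemma A.2.** We use two published results.

**(F1)** (Ohsawa and Takegoshi, 1987, in dimension one.) There is a universal constant $C_0$ with the following property. If $\phi$ is subharmonic on the unit disc and $\phi(0)$ is finite, some holomorphic $F$ satisfies $F(0)=e^{\phi(0)/2}$ and $\int|F|^2e^{-\phi}\,dA\le C_0$.

**(F2)** (Jakobsen, 2015; see Jakobsen, Sørensen and Conitzer, 2016, Theorem 10 of the arXiv version.) For every $l$ and $\epsilon>0$, there is a bounded random sequence of positive integers $x_1<\dots<x_l$ such that any two subsequences of equal length have laws within total variation $\epsilon$.

*Step 1. A transform that is small near $U$.* For $0<\eta<1/4$, put
$$A_\eta(\zeta)=\operatorname{diag}\{\lambda(\lambda+\eta)/|\lambda-\zeta|^2\}B .$$
Let $\Omega_\eta$ be the set where its spectral radius is at least one, including the points $\lambda(z)$. These sets are compact, lie in $\{\operatorname{Re}\zeta>-\eta\}$, and decrease to $\overline U$.

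Let $O_\eta$ be the open $\eta$-neighborhood of $\Omega_\eta$, intersected with $\{\operatorname{Re}\zeta>-\eta\}$. Let $\omega_\eta$ be the probability of entering $O_\eta$ before reaching the line $\operatorname{Re}\zeta=-2\eta$. This function is superharmonic. By Lemma A.1(iii), we can fix $\eta$ with $\omega_\eta(\zeta_0)<\alpha'$. Fix also a cycle $\mathcal C$ in $O_\eta\setminus\Omega_\eta$ that winds once around every point of $\Omega_\eta$.

Let $m$ be a large parameter, on which constants will not depend. Identify $\{\operatorname{Re}\zeta>-2\eta\}$ with the unit disc by a Möbius map sending $\zeta_0$ to zero, and apply (F1) to $\phi=-2m\omega_\eta$. We have $e^{-\phi}\ge1$ everywhere and $e^{-\phi}=e^{2m}$ on $O_\eta$. A point with $\operatorname{Re}\zeta\ge-\eta$ maps to distance at least $c/(1+|\zeta|^2)$ from the unit circle. The mean value inequality therefore gives $|F|\le C(1+|\zeta|^2)$ at such points, and $|F|\le Ce^{-m}$ on $\mathcal C$.

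Define
$$f(\zeta)=\frac{c_2F(\zeta)}{(1+\zeta)^4},\qquad w(\theta)=\frac1{2\pi\eta}\int_{\mathbb R}f(-\eta+iy)e^{iy\theta}\,dy,$$
with $c_2>0$ small enough that $|w|\le1$. Let $\theta$ be exponential of rate $\eta$. Fubini's theorem and Cauchy's formula give $E\{w(\theta)e^{-\zeta\theta}\}=f(\zeta)$ for $\operatorname{Re}\zeta>-\eta$. Moreover,
$$|f(\zeta_0)|\ge ce^{-m\omega_\eta(\zeta_0)},\qquad\sup_{\mathcal C}|f|\le Ce^{-m}.\tag{7}$$

*Step 2. Information in the states and actions.* Let $\mathbf Z$ be the sequence of pairs visited by $Y$ up to operational time $\theta$, from a fixed $z_0$. For $\mathbf z=(z_0,\dots,z_N)$, put $\lambda_k=\lambda(z_k)$ and $B(\mathbf z)=\prod_{k<N}B(z_k,z_{k+1})$. Inverting the Laplace transform of the holding times gives
$$\Pr(\mathbf Z=\mathbf z\mid\theta)=-\frac{B(\mathbf z)\prod_{k<N}\lambda_k}{2\pi i}\oint_{\mathcal C}\frac{e^{-\zeta\theta}\,d\zeta}{\prod_{k\le N}(\lambda_k-\zeta)} .$$
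The same formula with $f(\zeta)$ in place of $e^{-\zeta\theta}$ gives $E\{w(\theta);\mathbf Z=\mathbf z\}$. Also,
$$\Pr(\mathbf Z=\mathbf z)=\eta B(\mathbf z)\frac{\prod_{k<N}\lambda_k}{\prod_{k\le N}(\lambda_k+\eta)} .$$
By (7) and the Cauchy–Schwarz inequality on $\mathcal C$,
$$E|E(w\mid\mathbf Z)|^2\le Ce^{-2m}\oint_{\mathcal C}\sum_{N\ge0}\sum_{z_1,\dots,z_N}B(\mathbf z)\prod_{k\le N}\frac{\lambda_k(\lambda_k+\eta)}{|\lambda_k-\zeta|^2}\,|d\zeta|\le C'e^{-2m}.\tag{8}$$
For the last inequality, the double sum is at most a constant times $\sum_N\{A_\eta(\zeta)^N\mathbf 1\}(z_0)$. This is bounded on $\mathcal C$, where $A_\eta$ is continuous with spectral radius below one.

*Step 3. Hiding the visit times.* Take an independent sequence from (F2) with $\epsilon=1/l$, bounded by an integer $\bar x$. On $[0,\bar x]$, let the profile equal $\theta/l$ on each interval $(x_j-1,x_j]$ and zero elsewhere. Its integral is $\theta$.

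Let $\Gamma_1<\dots<\Gamma_N$ be the operational jump times. Write $l\Gamma_k/\theta=j_k-1+u_k$, with $j_k$ an integer and $u_k\in(0,1]$. The observed visit times are then $x_{j_k}-1+u_k$.

Given $(\theta,\mathbf Z)$, the vector $(\Gamma_k/\theta)_k$ has a density. Its averages over cubes of side $1/l$ converge to it in $L^1$ as $l\to\infty$. By dominated convergence, up to a total variation error $o(1)$, the $j_k$ are distinct and the $u_k$ are independent uniforms given all the other variables. By (F2), we may then replace $(x_{j_1},\dots,x_{j_N})$ by $(x_1,\dots,x_N)$ at a further cost of $1/l$. After these replacements, the visit times are independent of $\theta$ given $\mathbf Z$. The rewards add no information, by A1.

The quantity
$$E|E(w\mid O)|^2=\sup_{|g|\le1}E\big[2\operatorname{Re}\{w\overline{g(O)}\}-|g(O)|^2\big]$$
changes by at most four times the total variation distance between laws of $(w,O)$. So (8) persists with $O$ in place of $\mathbf Z$, with a doubled constant, for large $l$ and every $z_0$.

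Finally, truncate $\theta$ in the profile at a large value $\theta_*$, and add a small constant $\epsilon'>0$ to the profile. The result is a block. The law of $(w,O)$ changes by at most $e^{-\eta\theta_*}+\lambda_{\max}\epsilon'\bar x$ in total variation, and $f(\zeta_0)$ changes by at most $2e^{-\eta\theta_*}+|\zeta_0|\epsilon'\bar x$. For each $m$ we thus obtain a block with
$$\chi\le C_3e^{-m},\qquad|f(\zeta_0)|\ge c_3e^{-m\omega_\eta(\zeta_0)}.$$
Since $\omega_\eta(\zeta_0)<\alpha'$, the lemma holds with $\vartheta=C_3e^{-m}$ for large $m$. ∎
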